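\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Xs}{\mathcal{X}^{\ast}}
\newcommand{\players}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dnorm}[1]{\lVert #1\rVert_{\ast}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}

\title[Learning without a common step-size]{Learning in variationally stable games\\without a common step-size}
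\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 91A26, 90C15; secondary 90C33, 62L20.}
\keywords{Dual averaging; variational stability; private step-sizes; multiple time scales; Nash equilibrium.}

\begin{abstract}
Mertikopoulos and Zhou proved that dual averaging with noisy gradients converges almost surely to globally variationally stable equilibria, provided that all players share one step-size sequence. We show that this coordination is unnecessary. Each player may choose a private, possibly data-dependent learning rate, and the ratios of these rates may oscillate between $0$ and $\infty$. The game need not be monotone or concave, payoff gradients need only be continuous, and the noise needs only a bounded moment of some order $q>1$. The conditions on the learning rates are exact: deterministic rates work in every globally stable game if and only if each of them works in a one-player quadratic problem. When the players also weight their gradients differently, we prove convergence for all combinations of admissible power laws, and we show that it can fail for step-sizes that stay within constant factors of these laws.
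\end{abstract}

\maketitle

%======================================================================
\section{Introduction}
\label{sec:intro}

Consider a group of agents who repeatedly choose actions from compact convex sets. After each round, every agent receives a noisy estimate of the gradient of their own payoff and adds it, with some weight, to a running score. The next action is a regularized best response to that score. This is the \emph{dual averaging} method of \citet{Nes09}. It is attractive as a model of learning because it requires no knowledge of the game, or even of the presence of other players.

The main theorem of \citet[Theorem~4.7]{MZ19} states that this process converges almost surely to the set of Nash equilibria whenever that set is \emph{globally variationally stable}. It assumes unbiased feedback with bounded variance, Lipschitz gradients, a reciprocity condition on the regularizers, and a step-size $\gamma_n$ with $\sum_n\gamma_n=\infty$ and $\sum_n\gamma_n^2<\infty$. It also assumes that \emph{all players use the same $\gamma_n$}.

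The last requirement is hard to justify for agents who know nothing about each other, but it is central to the proof. Variational stability controls only the sum of the players' instantaneous regrets, and it gives no information on a sum with unequal weights. This raises the question studied here: \emph{does variational stability still force convergence when each player learns at a pace of their own choosing?}

\subsection*{Summary of contributions}

We let player $i$ use a private \emph{schedule}, which consists of gradient weights $\gamma_{i,n}$ and regularization weights $\theta_{i,n}$. The number $1/\theta_{i,n}$ is the player's learning rate. The scheme of \citet{MZ19} is the case $\gamma_{i,n}=\gamma_n$, $\theta_{i,n}=1$.

Our first contribution is a convergence theorem for private schedules (Theorem~\ref{thm:main}). It contains the theorem quoted above, drops its Lipschitz assumption, and allows for vanishing bias and infinite variance. It covers in particular:
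\begin{enumerate}
\item[\emph{i})] learning rates with no relation to each other, even if the order of the players from slowest to fastest keeps changing (Corollary~\ref{cor:rates});
\item[\emph{ii})] the original scheme with step-sizes $\gamma_{i,n}\sim c_in^{-\beta_i}$ and a different exponent for each player (Corollary~\ref{cor:steps});
\item[\emph{iii})] private AdaGrad-type rates under bounded noise (Corollary~\ref{cor:ada}).
\end{enumerate}
Any of the players may also use projected gradient ascent in place of dual averaging.

Our second contribution is a converse (Theorem~\ref{thm:converse}). The three conditions that we impose on an individual schedule are necessary, already for one player with a quadratic payoff. Hence, with common gradient weights, the learning rates that succeed in all globally stable games are exactly those that succeed in isolation.

Our third contribution shows that neither of the two remaining hypotheses can be deleted. One is a compatibility condition, which is automatic when the gradient weights are common. Without it, nonincreasing step-sizes $\gamma_{i,n}\asymp n^{-\beta_i}$ can cycle in a strongly monotone game, for any $\beta_1,\beta_2\in(1/2,1)$ (Proposition~\ref{prop:resonance}). The other is reciprocity, without which even exact power laws can fail (Proposition~\ref{prop:disc}).

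The proof of the main theorem uses neither a limiting differential equation nor a single Lyapunov function. It rests on an extremal argument. Given a sequence of excursions away from equilibrium during which some players hardly move, we use the regret bounds of the others to extract shorter excursions during which one more player hardly moves. Since there are finitely many players, no such excursions exist.

\subsection*{Related work}

The theorem of \citet{MZ19} has been extended to payoff-based feedback \citep{BLM18}, to time-varying games \citep{DMSV23}, and to a general stochastic approximation template \citep{MHC24}. These analyses use a common step-size. In their concluding remarks, \citet{DMSV23} ask whether this is needed. They note that their results for monotone games persist if the ratios of the step-sizes have positive limits, and they point out the difficulty created by a player whose step-size vanishes faster than the others. For strongly monotone games, \citet{YNS13} allow private step-sizes whose ratios are bounded by a problem-dependent constant.

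Separated step-sizes are usually treated by multiple time scale stochastic approximation \citep{Bor97,LC03}. In its standard form, this theory requires the fast players to converge for each fixed action of the slow ones. Variational stability does not provide this (Example~\ref{ex:fast}).

The closest results for variationally stable games concern optimistic methods with Lipschitz gradients. \citet{HAM21} prove convergence with private adaptive rates and exact feedback. In unconstrained games, \citet{HACM22} prove convergence with private rates under multiplicative noise, and with common rates under additive noise. They list as unknown the convergence of their private-rate methods under additive noise. Both papers allow a non-strict form of stability, under which plain dual averaging may cycle, so their results and ours do not contain each other.

Several of our ingredients are borrowed. The energy inequality is that of \citet{Nes09}, written with the Fenchel coupling as in \citet{MZ19}. Regret over time windows is a notion from \citet{HS09}, and the control of noise over windows of unit length follows \citet{KC78}. \citet{NNNM26} showed that $q$-th power summability of the step-size is the right condition for single time scale stochastic approximation with $q$-th noise moments. The link between reciprocity and polyhedrality is due to \citet{Pau23}.

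\subsection*{Notation}

All vector spaces are finite-dimensional. We write $\norm{\cdot}$ and $\dnorm{\cdot}$ for a norm and its dual, $\ip{y}{x}$ for the pairing, and $|\cdot|$ for the Euclidean norm. For positive sequences, $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that $a_n/b_n$ is bounded away from $0$ and $\infty$. A positive sequence is \emph{almost increasing} if $\inf_{n\geq m}a_n/a_m>0$, the infimum being over both indices. The letter $C$ denotes a finite constant that may change from line to line. In pathwise arguments, it may depend on the sample path.

%======================================================================
\section{Games and stable sets}
\label{sec:games}

Each player $i$ in a finite set $\players$ has a compact convex action set $\X_i$ and a payoff function $u_i$ on $\X=\prod_i\X_i$. We write $v_i(x)=\nabla_{x_i}u_i(x)$ and $v=(v_i)_{i\in\players}$. Our only regularity assumption is that $v$ is continuous.

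\begin{definition}[\citealp{MZ19}]
A nonempty closed set $\Xs\subseteq\X$ is \emph{\textup(variationally\textup) stable} if it has a neighborhood $U$ in $\X$ such that
\begin{equation}
\tag{VS}
\ip{v(x)}{x-p}\leq0\quad\text{for all $x\in U$, $p\in\Xs$},
\end{equation}
with strict inequality whenever $x\notin\Xs$. It is \emph{globally stable} if one can take $U=\X$.
\end{definition}

A globally stable set is the set of Nash equilibria of the game, and every strictly monotone game has one \citep[Section~2]{MZ19}. We always take $U$ compact, and we use the gap function
\begin{equation}
g(x)=\min_{p\in\Xs}\ip{v(x)}{p-x}.
\end{equation}
It is continuous, vanishes on $\Xs$, and is positive on $U\setminus\Xs$.

Unlike monotonicity, stability is not inherited by the game that results from fixing one player's action.

\begin{example}
\label{ex:fast}
Let three players choose $x_0,x_1,x_2\in[-1,1]$, with
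\[
u_0=-\tfrac32x_0^2,\qquad
u_1=x_1x_2+\tfrac12x_0^2x_1^2-\tfrac14x_1^4,\qquad
u_2=-x_1x_2+\tfrac12x_0^2x_2^2-\tfrac14x_2^4.
\]
Then $\ip{v(x)}{x}\leq-x_0^2-x_1^4-x_2^4$, so the origin is globally stable. Now fix $x_0\neq0$. Since $x_2v_1-x_1v_2\geq(x_1^2+x_2^2)/2$, the field $(v_1,v_2)$ vanishes only at $x_1=x_2=0$. Its Jacobian there has eigenvalues $x_0^2\pm\sqrt{-1}$, so this zero is repelling. Thus, if player $0$ is slow, one cannot argue that the other two track an attracting equilibrium of their own game.
\end{example}

%======================================================================
\section{Learning with private schedules}
\label{sec:learning}

Player $i$ runs dual averaging in the two-parameter form of \citet{Nes09}:
\begin{equation}
\tag{DA}\label{eq:DA}
X_{i,n}=Q_i(Y_{i,n}/\theta_{i,n}),\qquad
Y_{i,n+1}=Y_{i,n}+\gamma_{i,n}\hat v_{i,n+1}.
\end{equation}
Here $\hat v_{i,n+1}$ is the feedback received after stage $n$, and $Q_i$ is the player's choice map. The weights $\gamma_{i,n}$ are positive, and $\theta_{i,n}$ is positive and nondecreasing in $n$. The \emph{effective step-size} is
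\[
\alpha_{i,n}=\gamma_{i,n}/\theta_{i,n}.
\]
All processes are adapted to a filtration $(\F_n)_{n\geq1}$. In particular, the schedules may depend on past feedback.

\subsection{Feedback}

We write $\hat v_{i,n+1}=v_i(X_n)+b_{i,n}+\xi_{i,n+1}$, where $\E[\xi_{i,n+1}\mid\F_n]=0$ and the bias $b_{i,n}$ is $\F_n$-measurable. We assume that there are constants $q_i>1$ and $V<\infty$ such that, almost surely,
\begin{gather}
\tag{H1}\label{eq:H1}
b_{i,n}\to0,\\
\tag{H2}\label{eq:H2}
\mu_{i,n}:=\E\bigl[\dnorm{\hat v_{i,n+1}}^{q_i}\mid\F_n\bigr]^{1/q_i}\leq V\quad\text{for all $n$}.
\end{gather}
Unbiased feedback with bounded variance is the case $b_{i,n}=0$, $q_i=2$.

\subsection{Choice maps}

Let $h_i\colon\X_i\to\R$ be continuous and $K_i$-strongly convex, with conjugate $h_i^\ast(y)=\max_{x\in\X_i}\{\ip{y}{x}-h_i(x)\}$. The choice map and the Fenchel coupling are
\[
Q_i(y)=\argmax_{x\in\X_i}\{\ip{y}{x}-h_i(x)\},\qquad
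F_i(p_i,y)=h_i(p_i)+h_i^\ast(y)-\ip{y}{p_i}.
\]
We use the following standard facts \citep[Propositions~3.2 and~4.3]{MZ19}: $Q_i$ is $(1/K_i)$-Lipschitz, and
\begin{align}
\label{eq:F-lower}
F_i(p_i,y)&\geq\tfrac12K_i\norm{Q_i(y)-p_i}^2,\\
\label{eq:F-upper}
F_i(p_i,y')&\leq F_i(p_i,y)+\ip{y'-y}{Q_i(y)-p_i}+\tfrac1{2K_i}\dnorm{y'-y}^2.
\end{align}
We keep the reciprocity hypothesis of that paper, but only at points $p\in\Xs$:
\begin{equation}
\tag{H3}\label{eq:H3}
F_i(p_i,y_k)\to0\quad\text{whenever}\quad Q_i(y_k)\to p_i.
\end{equation}

\begin{remark}
\label{rem:H3}
Hypothesis \eqref{eq:H3} holds for every $h_i$ if $\X_i$ is a polytope or $p_i$ is in its relative interior \citep[cf.][]{Pau23}. Indeed, if $x_k=Q_i(y_k)\to p_i$, then $2x_k-p_i\in\X_i$ for large $k$, so $\ip{y_k}{x_k-p_i}\leq h_i(2x_k-p_i)-h_i(x_k)$. Therefore $F_i(p_i,y_k)\leq h_i(p_i)-2h_i(x_k)+h_i(2x_k-p_i)\to0$. On the other hand, \eqref{eq:H3} fails at boundary points of the unit disc for $h_i=|\cdot|^2/2$, since there $F_i(p_i,y)=|y|-\ip{y}{p_i}$ for $|y|\geq1$.
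\end{remark}

Any player may instead use the Euclidean projection $\Pi_i$ onto $\X_i$ and play
\begin{equation}
\tag{PG}\label{eq:PG}
X_{i,n+1}=\Pi_i(X_{i,n}+\alpha_{i,n}\hat v_{i,n+1}).
\end{equation}
Hypothesis \eqref{eq:H3} is imposed only on the players who use \eqref{eq:DA}.

\subsection{Schedules}

Fix a player and drop the index $i$. Let
\[
n^+=\min\Bigl\{m>n:\ \textstyle\sum_{k=n}^{m-1}\gamma_k\geq\theta_n\Bigr\}.
\]
The stages from $n$ to $n^+$ make up one unit of time on the player's own scale.

\begin{definition}
A schedule is \emph{admissible} if, almost surely,
\[
\text{(S1)}\ \ \sum_n\gamma_n=\infty,\qquad
\text{(S2)}\ \ \theta_{n^+}/\theta_n\to1,\qquad
\text{(S3)}\ \ \sum_n\alpha_n^{q}<\infty.
\]
\end{definition}

Condition (S2) is trivial for constant $\theta_n$. It also holds if $\alpha_n$ is bounded and $\theta_{n+1}-\theta_n=o(\gamma_n)$, because then $\theta_{n^+}-\theta_n=o(\theta_n+\gamma_{n^+-1})=o(\theta_{n^+})$. For $\gamma_n\equiv1$, it is a discrete form of Beurling slow variation \citep[Section~2.11]{BGT87}. Under (S1) and (S2),
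\begin{equation}
\label{eq:unit}
\sum_{k=n}^{n^+-1}\alpha_k\geq\frac{\theta_n}{\theta_{n^+}}\to1,\qquad\text{and so}\quad\sum_n\alpha_n=\infty.
\end{equation}
Our convergence proofs use (S3) only through its consequence
\begin{equation}
\tag{S3$'$}\label{eq:S3p}
\sup_n\alpha_n<\infty\quad\text{and}\quad\sum_n(\alpha_n\mu_n)^q<\infty.
\end{equation}

Admissibility concerns one player at a time. The only joint condition is the following.

\begin{definition}
The schedules are \emph{compatible} if, on almost every sample path, each nonempty $S\subseteq\players$ has a \emph{clock}. This is a positive sequence $\lambda_n$ such that:
\begin{enumerate}
\item[(C1)] for each $i\in S$, we have $\lambda_n/\gamma_{i,n}\sim w_{i,n}$ for a positive nonincreasing sequence $w_{i,n}$;
\item[(C2)] each of the sequences $\lambda_n/\alpha_{i,n}$, $i\in S$, is bounded or almost increasing, and at least one of them is almost increasing.
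\end{enumerate}
\end{definition}

Clocks are a device of the analysis, and the players do not need to know them. The usual choices of schedule are all compatible:

\begin{proposition}
\label{prop:compatible}
Each of the following implies compatibility:
\begin{enumerate}
\item[\emph{a})] All ratios $\gamma_{i,n}/\gamma_{j,n}$ have positive finite limits; the $\theta_{i,n}$ are arbitrary.
\item[\emph{b})] For each $i$, $\gamma_{i,n}$ is nondecreasing and $\alpha_{i,n}$ is nonincreasing.
\item[\emph{c})] Each $\theta_{i,n}$ is constant in $n$, and all ratios $\gamma_{i,n}/\gamma_{j,n}$ are eventually monotone.
\item[\emph{d})] Each $\gamma_{i,n}$ and each $\theta_{i,n}$ is asymptotic to a sequence $cn^a(\log n)^b$, with its own $c>0$ and $a,b\in\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
In case (a), let $\lambda_n$ be the gradient weight of any player. In case (b), let $\lambda_n=1$. In cases (c) and (d), the relation ``$\gamma_{i,n}/\gamma_{j,n}$ is asymptotic to a nonincreasing sequence'' is transitive and total. Let $i_0$ be a least element of $S$ for this relation, and put $\lambda_n=\gamma_{i_0,n}$. Then (C1) holds, and $\lambda_n/\alpha_{i_0,n}=\theta_{i_0,n}$ is nondecreasing. The other sequences $\lambda_n/\alpha_{i,n}$ are bounded in case (c). In case (d), each is asymptotic to some $cn^a(\log n)^b$, so it is bounded or almost increasing.
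\end{proof}

%======================================================================
\section{Convergence analysis}
\label{sec:analysis}

We first establish two guarantees that a player obtains regardless of what the others do. We then show that these guarantees imply convergence.

\subsection{Individual guarantees}

For $p_i\in\X_i$, put
\[
D_{i,n}(p_i)=
\begin{cases}
F_i(p_i,Y_{i,n}/\theta_{i,n})&\text{if player $i$ uses \eqref{eq:DA}},\\
\tfrac12|X_{i,n}-p_i|^2&\text{if player $i$ uses \eqref{eq:PG}}.
\end{cases}
\]
In both cases $D_{i,n}\geq0$ and, under \eqref{eq:H3},
\begin{equation}
\label{eq:recip}
D_{i,m_j}(p_i)\to0\quad\text{whenever}\quad X_{m_j}\to p\in\Xs.
\end{equation}
Given integer windows $[m_j,n_j]$ with $m_j\to\infty$, we call player $i$ \emph{frozen} on them if
\[
\max_{m_j\leq k\leq n_j}\norm{X_{i,k}-X_{i,m_j}}\to0\quad\text{as $j\to\infty$}.
\]

\begin{proposition}
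\label{prop:individual}
Assume \eqref{eq:H1}, \eqref{eq:H2}, \textup{(S1)}, \textup{(S2)} and \eqref{eq:S3p} for player $i$. Then the following hold on an event of probability $1$:
\begin{enumerate}
\item[\emph{a})] There is a sequence $\eps_m\downarrow0$ such that, for all $p_i\in\X_i$ and $n\geq m$,
\begin{equation}
\label{eq:regret}
\sum_{k=m}^{n}\gamma_{i,k}\bigl[\ip{v_i(X_k)}{p_i-X_{i,k}}-\eps_m\bigr]
\leq\theta_{i,m}\bigl[D_{i,m}(p_i)+\eps_m\bigr].
\end{equation}
\item[\emph{b})] Player $i$ is frozen on every sequence of windows such that $m_j\to\infty$ and $\sum_{m_j<k<n_j}\alpha_{i,k}\to0$. In particular, $X_{i,n+1}-X_{i,n}\to0$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:aux}. Part (a) bounds the regret over a window, and the bound is small when the comparator is close to the window's first action. Part (b) says that a player needs a positive amount of their own time in order to move.

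\subsection{Convergence to stable sets}

Our main result is as follows.

\begin{theorem}
\label{thm:main}
Suppose that each player runs \eqref{eq:DA} or \eqref{eq:PG} with an admissible schedule, that the schedules are compatible, and that \eqref{eq:H1}--\eqref{eq:H3} hold.
\begin{enumerate}
\item[\emph{a})] If $\Xs$ is globally stable, then $X_n$ converges to $\Xs$ almost surely.
\item[\emph{b})] If $\Xs$ is stable, then $X_n$ converges to $\Xs$ almost surely on the event that it has an accumulation point in $\Xs$.
\end{enumerate}
Both statements remain true with \eqref{eq:S3p} in place of \textup{(S3)}.
\end{theorem}

In the next three corollaries, $\Xs$ is globally stable and \eqref{eq:H1}--\eqref{eq:H3} hold.

\begin{corollary}
\label{cor:rates}
Let $\gamma_{i,n}=1$. Suppose that each player chooses a nondecreasing sequence $\theta_{i,n}$ with $\theta_{i,n+1}-\theta_{i,n}\to0$ and $\sum_n\theta_{i,n}^{-q_i}<\infty$. Then $X_n\to\Xs$ almost surely.
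\end{corollary}

\begin{corollary}
\label{cor:steps}
Let $\theta_{i,n}=1$, $\sum_n\gamma_{i,n}=\infty$ and $\sum_n\gamma_{i,n}^{q_i}<\infty$. Suppose that all ratios $\gamma_{i,n}/\gamma_{j,n}$ are eventually monotone, or that $\gamma_{i,n}\sim c_in^{-\beta_i}$ with $c_i>0$ and $\beta_i\in(1/q_i,1]$. Then $X_n\to\Xs$ almost surely.
\end{corollary}

\begin{corollary}
\label{cor:ada}
Suppose that $\dnorm{\hat v_{i,n}}\leq V$ for all $i$ and $n$. Let $\gamma_{i,n}=1$ and
\[
\theta_{i,n}=c_i\Bigl(1+\sum_{k=2}^n\dnorm{\hat v_{i,k}}^2\Bigr)^{\beta_i},
\qquad c_i>0,\quad\beta_i\in(0,1).
\]
Then $X_n\to\Xs$ almost surely.
\end{corollary}

The idea of the proof is to examine an excursion that starts near an equilibrium $p$. Players who stay at their components of $p$ contribute nothing to the gap, so the gap is bounded by the regret of the others. By Proposition~\ref{prop:individual}(a), the accumulated gap is then small on the time scale of the slowest of those others. That player therefore has no time to move during the final part of the excursion.

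\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample path on which the assumptions on the schedules and the conclusions of Proposition~\ref{prop:individual} hold for all players. The rest of the proof is deterministic.

\smallskip
\emph{Step 1: the regret of a group of players.}
Let $S\subseteq\players$ be nonempty, with clock $\lambda_n$, and put $\Theta_m=\max_{i\in S}\lambda_m/\alpha_{i,m}$.

If $\sum_{k=m}^nc_k\leq B$ for all $n\geq m$, and $w_k$ is positive and nonincreasing, summation by parts gives $\sum_{k=m}^nw_kc_k\leq w_mB$. Apply this to \eqref{eq:regret} with the weights $w_{i,k}$ of (C1). We have $w_{i,k}\gamma_{i,k}=(1+o(1))\lambda_k$ and $w_{i,m}\theta_{i,m}\leq C\Theta_m$. Also, the bracket on the left of \eqref{eq:regret} is uniformly bounded. Summing over $i\in S$, we obtain a new sequence $\eps_m\downarrow0$ such that
\begin{equation}
\label{eq:group}
\sum_{k=m}^n\lambda_k\Bigl[\sum_{i\in S}\ip{v_i(X_k)}{p_i-X_{i,k}}-\eps_m\Bigr]
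\leq C\Theta_m\Bigl[\sum_{i\in S}D_{i,m}(p_i)+\eps_m\Bigr]
\end{equation}
for all $p\in\X$ and $n\geq m$.

Next, let $S'$ be the set of $i\in S$ for which $\lambda_n/\alpha_{i,n}$ is almost increasing. These sequences are bounded away from $0$. By (C2), $S'$ is nonempty and the remaining sequences are bounded, so $\Theta_m\leq C\max_{i\in S'}\lambda_m/\alpha_{i,m}$. Taking a maximizer, we find a constant $\kappa>0$ with the following property: for every $m$ there is $\ell\in S$ such that
\begin{equation}
\label{eq:slowest}
\lambda_k\geq\kappa\,\Theta_m\,\alpha_{\ell,k}\quad\text{for all $k\geq m$}.
\end{equation}
In particular, $\sum_k\lambda_k=\infty$ by \eqref{eq:unit}.

\smallskip
\emph{Step 2: recurrence.}
Let $\Xs$ be globally stable, and take $S=\players$ and $p\in\Xs$ in \eqref{eq:group}. For each $m$, the sums $\sum_{k=m}^n\lambda_k[g(X_k)-\eps_m]$ are bounded above in $n$. Hence $\liminf_kg(X_k)\leq\eps_m$ for every $m$, and $X_n$ has an accumulation point in $\Xs$. It therefore suffices to prove (b).

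\smallskip
\emph{Step 3: escapes.}
Call a sequence of windows $[m_j,n_j]$ with $m_j\to\infty$ an \emph{escape} if
\begin{itemize}
\item $X_k\in U$ for all $k\in[m_j,n_j]$;
\item $X_{m_j}$ converges to a point of $\Xs$;
\item $\inf_jg(X_{n_j})>0$.
\end{itemize}
Suppose that $X_{m_j}$ converges to a point of $\Xs$ for some $m_j\to\infty$, but that $X_n$ does not converge to $\Xs$. Choose $r>0$ so that $U$ contains all points of $\X$ within distance $2r$ of $\Xs$, and $X_n$ is infinitely often at distance more than $r$ from $\Xs$. Let $n_j$ be the first such stage after $m_j$. Since $X_{n+1}-X_n\to0$, the windows $[m_j,n_j]$ with $j$ large form an escape. So it is enough to show that there is no escape.

\smallskip
\emph{Step 4: an extremal escape.}
Assume that escapes exist, and choose one with the largest possible number of frozen players. A frozen player stays frozen when we shorten the windows or pass to a subsequence. Let $p=\lim_jX_{m_j}$, and let $S$ be the set of players who are not frozen. This set is nonempty, since otherwise $g(X_{n_j})\to g(p)=0$. We use the notation of Step~1 for this $S$.

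Put
\[
e_j=\sum_{i\notin S}\ \max_{m_j\leq k\leq n_j}\bigl|\ip{v_i(X_k)}{p_i-X_{i,k}}\bigr|,
\qquad
\delta_j=2(e_j+\eps_{m_j})+g(X_{m_j}).
\]
Both tend to $0$. Let $m_j'$ be the last $k\in[m_j,n_j]$ with $g(X_k)\leq\delta_j$, and let $a_j=m_j'+1$. For large $j$ we have $a_j\leq n_j$.

Along a subsequence, $X_{m_j'}$ converges to some $p'\in U$ with $g(p')=0$. Thus $p'\in\Xs$, and $X_{a_j}\to p'$ as well. The players outside $S$ are frozen, so $p_i'=p_i$ for $i\notin S$. For $k\in[a_j,n_j]$ we have $g(X_k)>\delta_j$, and therefore
\[
\sum_{i\in S}\ip{v_i(X_k)}{p_i'-X_{i,k}}-\eps_{a_j}
\geq g(X_k)-e_j-\eps_{m_j}
\geq\tfrac12g(X_k).
\]
Apply \eqref{eq:group} on $[a_j,n_j]$ with the comparator $p'$. By \eqref{eq:recip}, this gives
\begin{equation}
\label{eq:smallgap}
\frac1{\Theta_{a_j}}\sum_{k=a_j}^{n_j}\lambda_kg(X_k)\to0.
\end{equation}

\smallskip
\emph{Step 5: freezing one more player.}
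Along a further subsequence, the same player $\ell\in S$ satisfies \eqref{eq:slowest} for all $m=a_j$. Then \eqref{eq:smallgap} yields
\[
0<\rho_j:=\sum_{k=a_j}^{n_j}\alpha_{\ell,k}\,g(X_k)\to0.
\]
Let $m_j''$ be the last $k\in[m_j',n_j]$ with $g(X_k)\leq\delta_j+\sqrt{\rho_j}$. Since $g(X_k)>\sqrt{\rho_j}$ for $m_j''<k\leq n_j$, we get
\[
\sum_{m_j''<k\leq n_j}\alpha_{\ell,k}\leq\sqrt{\rho_j}\to0.
\]
By Proposition~\ref{prop:individual}(b), player $\ell$ is frozen on the windows $[m_j'',n_j]$. Moreover $g(X_{m_j''})\to0$, so $X_{m_j''}$ converges to a point of $\Xs$ along a subsequence. We have found an escape on which $\ell$ and all players outside $S$ are frozen. This contradicts the choice made in Step~4.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:rates}--\ref{cor:ada}]
Compatibility follows from Proposition~\ref{prop:compatible}. In the first two corollaries, admissibility follows from the comments after its definition.

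For the third, drop the index $i$ and let $W_n=1+\sum_{k=2}^n\dnorm{\hat v_k}^2$. We have $\alpha_n\leq1/c$ and
\[
\theta_{n+1}-\theta_n\leq c\beta W_n^{\beta-1}\dnorm{\hat v_{n+1}}^2.
\]
The right side tends to $0$, because either $W_n\to\infty$ or $\hat v_n\to0$. Thus (S1) and (S2) hold. As the feedback is bounded, we may take $q\geq2$ with $q\beta>1$ in \eqref{eq:H2}. Using $W_{n+1}\leq(1+V^2)W_n$, we obtain
\[
\E\sum_n(\alpha_n\mu_n)^q
\leq C\,\E\sum_n\frac{W_{n+1}-W_n}{W_{n+1}^{q\beta}}
\leq C\int_1^\infty t^{-q\beta}\,dt<\infty,
\]
which gives \eqref{eq:S3p}.
\end{proof}

\begin{remark}
The standard tunings for $O(\sqrt n)$ regret are covered. Corollary~\ref{cor:rates} permits $\theta_{i,n}\propto\sqrt n$ as soon as $q_i>2$. The case $\beta_i=1/2$ of Corollary~\ref{cor:ada} is the scalar form of the AdaGrad rule \citep{DHS11}. That corollary also applies when some players' rates vanish and others' do not.
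\end{remark}

%======================================================================
\section{Necessity of the hypotheses}
\label{sec:sharp}

In this section all players use \eqref{eq:DA} with deterministic schedules. All the examples use the regularizer $|\cdot|^2/2$, whose choice map is the Euclidean projection.

\subsection{Admissibility}

The \emph{test problem} is the one-player game $u(x)=-(x-1)^2/2$ on $[0,2]$.

\begin{theorem}
\label{thm:converse}
Fix exponents $q_i>1$ and compatible schedules; for instance, take common weights $\gamma_n$ and arbitrary nondecreasing $\theta_{i,n}$. The following are equivalent:
\begin{enumerate}
\item[\emph{a})] In every game with a globally stable set $\Xs$, and for all initial scores, regularizers and feedback satisfying \eqref{eq:H1}--\eqref{eq:H3}, we have $X_n\to\Xs$ almost surely.
\item[\emph{b})] For each $i$, the schedule of player $i$ gives $X_n\to1$ almost surely in the test problem, for every initial score and all unbiased feedback with independent errors satisfying $\E|\xi_n|^{q_i}\leq1$.
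\item[\emph{c})] Every player's schedule is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} gives (c)$\Rightarrow$(a). For (a)$\Rightarrow$(b), give each player a separate copy of the test problem. Now assume (b) and drop the index $i$. On a convergent path, $v(X_n)\to0$ and $Y_n/\theta_n=X_n$ for large $n$.

If $\sum_n\gamma_n<\infty$, take $\xi_n=0$ and $Y_1<-\sum_n\gamma_n$. Then $X_n=0$ for all $n$. This proves (S1).

Suppose that $\alpha_n\geq4$ infinitely often, and let the errors be independent fair signs. Almost surely, $\xi_{n+1}=-1$ for infinitely many of these $n$. For large such $n$, we get $Y_{n+1}/\theta_n=X_n+\alpha_n(v(X_n)-1)\leq0$, so $X_{n+1}=0$. This is impossible, and hence $\alpha_n$ is bounded.

Take $\xi_n=0$ again, and let $m=n^+-1$. Since $\sum_{k=n}^{m-1}\gamma_k<\theta_n$, we have $Y_m-Y_n=o(\theta_n)$. As $Y_k\sim\theta_k$, it follows that $\theta_m\sim\theta_n$. Then $Y_{m+1}-Y_m=\alpha_m\theta_mv(X_m)=o(\theta_n)$, so $\theta_{n^+}\sim\theta_n$. This is (S2).

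Finally, suppose that $\sum_n\alpha_n^q=\infty$, and put $\pi_n=\min\{1,\alpha_n\}$. Let $\xi_{n+1}$ take each of the values $\pm1/\pi_n$ with probability $\pi_n^q/2$, and the value $0$ otherwise. By the second Borel--Cantelli lemma, $\alpha_n|\xi_{n+1}|\geq1$ infinitely often. On a convergent path, however,
\[
\alpha_n\xi_{n+1}=\frac{\theta_{n+1}}{\theta_n}X_{n+1}-X_n-\alpha_nv(X_n)\to0.
\]
This contradiction proves (S3).
\end{proof}

\subsection{Compatibility}

In Corollary~\ref{cor:steps}, the relation $\sim$ cannot be weakened to $\asymp$. This is so even when the players' time scales are separated by a power of $n$.

\begin{proposition}
\label{prop:resonance}
Consider the strongly monotone game on $[-1,1]^2$ with
\[
u_1=3x_1x_2-\tfrac12x_1^2,\qquad u_2=-3x_1x_2-\tfrac12x_2^2,
\]
whose equilibrium is the origin. For all $\beta_1,\beta_2\in(1/2,1)$, there are nonincreasing step-sizes $\gamma_{i,n}\asymp n^{-\beta_i}$ and initial scores such that \eqref{eq:DA}, with $\theta_{i,n}=1$ and exact feedback, never leaves the boundary of the square.
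\end{proposition}

\begin{proof}
Here $v(x)=(3x_2-x_1,\,-3x_1-x_2)$. We first describe a quarter turn of the scores $(y_1,y_2)$ under constant step-sizes $s_1,s_2\leq1/4$. Start from $y_1\in[1,2]$ and $y_2=A\geq11$, and put $E=A/s_2$.

While $y_2\geq1$, the action is $(1,1)$ and the scores move by $(2s_1,-4s_2)$. This lasts $\lfloor(A-1)/(4s_2)\rfloor+1$ stages, after which $y_1>1+5s_1/s_2$. From then on, as long as $y_1\geq1$, each stage lowers $y_2$ by between $2s_2$ and $4s_2$, and changes $y_1$ by at most $4s_1$. So $y_2$ enters $[-2,-1]$ within $1/s_2+1\leq5/(4s_2)$ further stages. During these stages $y_1$ changes by at most $5s_1/s_2$, so it stays above $1$. The quarter turn ends at this entry. It lasts between $E/5$ and $E$ stages, player $1$ plays $1$ throughout, and the final value $A'$ of $y_1$ satisfies
\begin{equation}
\label{eq:turn}
\bigl|A'/s_1-E/2\bigr|\leq6(1/s_1+1/s_2).
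\end{equation}
Both $v$ and the projection commute with the rotation $(x_1,x_2)\mapsto(x_2,-x_1)$. Hence, if $A'\geq11$, another quarter turn follows with the players' roles exchanged.

Define $L>1$ by $L^{\beta_1+\beta_2-1}=4$, and let $\beta=\max\{\beta_1,\beta_2\}$. Start with $s_1=s_2=1/4$ and scores $(1,A_0)$. At the end of turn $j=0,1,\dots$, the player $i(j)$ whose score has absolute value $A'$ divides their step-size by $L^{\beta_{i(j)}}$. This is player $1$ for even $j$ and player $2$ for odd $j$. During turn $j$, we thus have $s_i\asymp L^{-\beta_ij/2}$.

Let $A_j$ and $E_j$ be the values of $A$ and $E$ in turn $j$, and put $P_j=\prod_{l<j}(L^{\beta_{i(l)}}/2)$. Since $P_{j+2}=LP_j$, we have $P_j\asymp L^{j/2}$. As long as $A_j\geq11$, \eqref{eq:turn} gives
\[
\bigl|E_{j+1}/P_{j+1}-E_j/P_j\bigr|\leq CL^{-(1-\beta)j/2},
\]
with $C$ independent of $A_0$. These bounds are summable. If $A_0$ is large enough, induction therefore gives, for all $j$,
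\[
E_0/2\leq E_j/P_j\leq2E_0\qquad\text{and}\qquad A_j\geq C^{-1}E_0L^{(1-\beta)j/2}\geq11.
\]
So the turns continue forever. Turn $j$ has length $\asymp L^{j/2}$, and hence its stages satisfy $n\asymp L^{j/2}$. The deterministic step-sizes that we have constructed thus satisfy $\gamma_{i,n}\asymp n^{-\beta_i}$.
\end{proof}

\subsection{Reciprocity}

Without \eqref{eq:H3}, fast players can store a large Fenchel coupling while playing almost at equilibrium. A slow player can then release it.

\begin{proposition}
\label{prop:disc}
There is a concave three-player game with Lipschitz $v$ and a globally stable equilibrium to which \eqref{eq:DA} fails to converge from some initial scores, with exact feedback, $\theta_{i,n}=1$, and step-sizes $n^{-1}$, $n^{-2/3}$, $n^{-2/3}$.
\end{proposition}

\begin{proof}
\emph{The game.}
Player $0$ chooses $z\in[0,1]$, and players $1,2$ choose points $x_1,x_2$ of the unit disc. Let $p=(1,0)$ and $J(a,b)=(-b,a)$. Given a Lipschitz function $\varphi$ with $|\varphi(z)|\leq z^3/4$, set $u_0=-z^3/3$ and
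\[
u_i=\ip{J(x_{3-i}-(1+\varphi(z))p)}{x_i}-\tfrac1{16}|x_i-p|^4,\qquad i=1,2.
\]
Each payoff is concave in the player's own action. For $x^\ast=(0,p,p)$, the skew-symmetry of $J$ gives
\[
\ip{v(x)}{x-x^\ast}\leq-z^3+2|\varphi(z)|-\tfrac14|x_1-p|^4-\tfrac14|x_2-p|^4,
\]
so $x^\ast$ is globally stable.

Start player $0$ at $z_1=1/2$. Then $z_{n+1}=z_n-z_n^2/n$, so $1/z_{n+1}-1/z_n=1/(n-z_n)$ and $1/z_n=\log n+O(1)$. For $k\geq1$, let $T_k=2^{2^k}$ and $\eta_k=c\,8^{-k}$. Put $\varphi=(-1)^k\eta_k$ on $[z_{T_{k+1}},z_{2T_k}]$. Extend $\varphi$ affinely between these intervals and by a constant to their right, and set $\varphi(0)=0$. We have $z_n\asymp2^{-k}$ for $n\in[T_k,T_{k+1}]$, and $z_{T_k}-z_{2T_k}\asymp4^{-k}$. Hence $\varphi$ is Lipschitz, and $|\varphi(z)|\leq z^3/4$ if $c>0$ is small.

Start players $1$ and $2$ with score $0$. They then share a score $Y_n$ and an action $X_n$. With $\gamma_n=n^{-2/3}$, we have $Y_{n+1}=Y_n+\gamma_nf_n$, where
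\[
f_n=J(X_n-(1+\varphi(z_n))p)-\tfrac14|X_n-p|^2(X_n-p).
\]
Suppose that $X_n\to p$. Then the polar angle $\psi_n$ of $Y_n$ eventually satisfies $|\psi_n|\leq1/16$. Fix a large odd $k$, and write $T=T_k$ and $\eta=\eta_k\asymp(\log T)^{-3}$.

\smallskip
\emph{The score grows.}
On the disc, $|x-p|^2\leq2(1-\ip{x}{p})$. It follows that the second coordinate of $f_n$ is at most $-\varphi(z_n)$. Now $\varphi(z_n)=8\eta$ for $n\in[2\sqrt T,T]$, and $\varphi(z_n)\geq-\eta$ for $n\in[T,2T]$. Therefore
\[
\sum_{n<2T}\gamma_n\varphi(z_n)\geq23\eta T^{1/3}-O(T^{1/6}),
\]
and so $\eta T^{1/3}\leq|Y_{2T}|\leq CT^{1/3}$.

\smallskip
\emph{The score turns.}
For $n\in[2T,T^2]$ we have $1+\varphi(z_n)=\rho:=1-\eta$. Put
\[
\Delta_n=1-\rho\cos\psi_n\geq\max\{\eta,\,1-\cos\psi_n\},\qquad
H_n=|Y_n|-\rho\ip{Y_n}{p}=|Y_n|\Delta_n.
\]
Then $4\leq H_{2T}\leq CT^{1/3}$ for large $k$. Whenever $H_n\geq2$, we have $|Y_n|\geq1$ and $X_n=Y_n/|Y_n|$. In that case, direct computation gives
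\begin{align*}
\ip{f_n}{X_n-\rho p}&=-\tfrac12(1+\rho)(1-\cos\psi_n)^2\in[-\Delta_n^2,0],\\
\ip{f_n}{JX_n}&=\Delta_n-\tfrac12(1-\cos\psi_n)\sin\psi_n\geq\Delta_n/2.
\end{align*}
Combine the first line with $0\leq|y+u|-|y|-\ip{y/|y|}{u}\leq|u|^2/(2|y|)$. Combine the second with $\sin(\psi_{n+1}-\psi_n)=\gamma_n\ip{f_n}{JX_n}/|Y_{n+1}|$ and $|Y_{n+1}|\leq2|Y_n|$. This yields
\begin{equation}
\label{eq:angle}
-\gamma_n\Delta_n^2\leq H_{n+1}-H_n\leq C\gamma_n^2,\qquad
\psi_{n+1}-\psi_n\geq\frac{\gamma_n\Delta_n^2}{4H_n}.
\end{equation}
Thus $H_{n+1}\geq H_n[1-4(\psi_{n+1}-\psi_n)]$. The angle increments are positive and their sum is at most $1/8$. By induction, $H_n\geq H_{2T}/2\geq2$ throughout $[2T,T^2]$. Hence \eqref{eq:angle} applies on this whole range, and it gives $H_n\leq CT^{1/3}$. We conclude that
\[
\frac18\geq\psi_{T^2}-\psi_{2T}\geq\frac{\eta^2}{CT^{1/3}}\sum_{n=2T}^{T^2-1}n^{-2/3}\asymp\eta^2T^{1/3}.
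\]
The right side tends to infinity with $k$, a contradiction.
\end{proof}

By Corollary~\ref{cor:steps}, \eqref{eq:PG} converges in this game with the same step-sizes.

%======================================================================
\section{Discussion}

There are two ways to slow down dual averaging: one can give new gradients less weight, or one can regularize more strongly. Our results show that the choice matters in games. If players only adjust their regularization, each of them has to meet the requirements of a one-player problem and nothing more. If they discount new gradients privately, any combination of admissible power laws is still safe, but badly timed reductions can sustain a cycle forever.

Two questions remain open. First, Proposition~\ref{prop:resonance} shows that some joint condition on decreasing gradient weights is needed, but we do not claim that compatibility is the weakest one. Second, the proof of Theorem~\ref{thm:main} uses compactness and gives no rate. It would be interesting to make it quantitative under a growth condition on $g$, and to find out whether the rate must deteriorate with the number of distinct time scales.

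%======================================================================
\appendix
\section{Auxiliary results}
\label{app:aux}

This appendix proves Proposition~\ref{prop:individual}. We fix a player and drop the index $i$; thus $X_n$ is that player's action and $\X$ is their action set. The hypotheses of the proposition are in force.

\begin{lemma}
\label{lem:onestep}
Under either \eqref{eq:DA} or \eqref{eq:PG}, for all $p\in\X$ and $n\geq m$,
\begin{align}
\label{eq:energy}
\theta_{n+1}D_{n+1}(p)&\leq\theta_nD_n(p)+\gamma_n\ip{\hat v_{n+1}}{X_n-p}
+C\gamma_n\alpha_n\dnorm{\hat v_{n+1}}^2+C(\theta_{n+1}-\theta_n),\\
\label{eq:move}
\norm{X_n-X_m}&\leq C\sum_{k=m}^{n-1}\alpha_k\dnorm{\hat v_{k+1}}+C\sqrt{\theta_n/\theta_m-1}.
\end{align}
\end{lemma}

\begin{proof}
For \eqref{eq:PG}, both bounds follow from the nonexpansiveness of $\Pi$ and the boundedness of $D_n$. For \eqref{eq:DA}, let $\Omega=\max h-\min h$, and note that
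\begin{equation}
\label{eq:persp}
\theta F(p,y/\theta)=\max_{x\in\X}\{\ip{y}{x-p}+\theta(h(p)-h(x))\}.
\end{equation}
This is $\Omega$-Lipschitz in $\theta$. Applying \eqref{eq:F-upper} at $\theta=\theta_n$, and then raising $\theta$ to $\theta_{n+1}$, gives \eqref{eq:energy}.

Next, let $x=Q(Y_m/\theta_n)$. Since $Q$ is Lipschitz and $\theta_k\leq\theta_n$ for $k\leq n$, we have $\norm{X_n-x}\leq K^{-1}\sum_{k=m}^{n-1}\alpha_k\dnorm{\hat v_{k+1}}$. By \eqref{eq:F-lower} and \eqref{eq:persp},
\begin{align*}
K\theta_m\norm{x-X_m}^2
&\leq\theta_mF(x,Y_m/\theta_m)+\theta_nF(X_m,Y_m/\theta_n)\\
&=(\theta_n-\theta_m)(h(X_m)-h(x))\leq(\theta_n-\theta_m)\Omega.
\end{align*}
This proves \eqref{eq:move}.
\end{proof}

Call a real sequence $a_n$ \emph{negligible} if there is $\eps_m\downarrow0$ such that
\[
\Bigl|\sum_{k=m}^na_k\Bigr|\leq\eps_m\Bigl(\theta_m+\sum_{k=m}^n\gamma_k\Bigr)\quad\text{for all $n\geq m$}.
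\]
Negligible sequences form a vector space, which contains every sequence that is $o(\gamma_n)$. Let $t_1=1$ and $t_{j+1}=t_j^+$, and call $I_j=\{t_j,\dots,t_{j+1}-1\}$ the $j$-th \emph{epoch}.

\begin{lemma}
\label{lem:epoch}
If $\omega_j:=\theta_{t_j}^{-1}\max_{n\in I_j}\bigl|\sum_{k=t_j}^na_k\bigr|\to0$, then $a_n$ is negligible. In particular, $\theta_{n+1}-\theta_n$ is negligible.
\end{lemma}

\begin{proof}
If $m\in I_j$ and $n\in I_l$, then $|\sum_{k=m}^na_k|\leq2(\sup_{r\geq j}\omega_r)\sum_{r=j}^l\theta_{t_r}$. We have $\theta_{t_j}\leq\theta_m$, and $\theta_{t_r}\leq\sum_{k\in I_r}\gamma_k$ for $j<r<l$. If $l>j$, then (S2) gives $\theta_{t_l}\leq C\theta_{t_{l-1}}$. Hence $\sum_{r=j}^l\theta_{t_r}\leq C(\theta_m+\sum_{k=m}^n\gamma_k)$, which proves the first claim. The second follows from the first and (S2).
\end{proof}

\begin{lemma}
\label{lem:noise}
Let $\zeta_n$ be real and adapted, with $\E[\zeta_{n+1}\mid\F_n]=0$ and $\E[|\zeta_{n+1}|^q\mid\F_n]\leq C\mu_n^q$ for a deterministic $C$. Then $\gamma_n\zeta_{n+1}$ is almost surely negligible.
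\end{lemma}

\begin{proof}
Rescale so that $C=1$, and put $c_k=\gamma_k/\theta_{t_j}$ for $k\in I_j$. Both $c_k$ and the event $\{k\in I_j\}$ are $\F_k$-measurable, and $c_k\sim\alpha_k$ by (S2). By Lemma~\ref{lem:epoch}, it suffices to prove that
\begin{equation}
\label{eq:epochmax}
\max_{n\in I_j}\Bigl|\sum_{k=t_j}^nc_k\zeta_{k+1}\Bigr|\to0\quad\text{almost surely}.
\end{equation}
Fix an integer $L$, and replace $c_k$ by $0$ unless $c_k\leq L$ and $\sum_{l\leq k}(c_l\mu_l)^q\leq L$. By \eqref{eq:S3p}, almost every path is unaffected for some $L$. So it is enough to treat the modified coefficients. For these,
\[
\sum_{k\in I_j}c_k\leq1+L,\qquad\sum_jA_j\leq L,\qquad\text{where }A_j=\sum_{k\in I_j}(c_k\mu_k)^q.
\]

Let $Z_k=c_k\zeta_{k+1}\mathbf 1\{|c_k\zeta_{k+1}|\leq1\}$ and $d_k=Z_k-\E[Z_k\mid\F_k]$. Then $\E|c_k\zeta_{k+1}-d_k|\leq2\E[(c_k\mu_k)^q]$, so $\sum_k|c_k\zeta_{k+1}-d_k|<\infty$ almost surely. It remains to prove \eqref{eq:epochmax} with $d_k$ in place of $c_k\zeta_{k+1}$.

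Let $r=\max\{2,2q-2\}$. Since $r\geq q$ and $|Z_k|\leq1$, we have $\E[|d_k|^r\mid\F_k]\leq2^r(c_k\mu_k)^q$. Put $B_j=\sum_{k\in I_j}\E[d_k^2\mid\F_k]$. If $q\leq2$, then $B_j^{r/2}=B_j\leq A_j$. If $q>2$, H\"older's inequality gives
\[
B_j^{r/2}\leq\Bigl(\sum_{k\in I_j}c_k^2\mu_k^2\Bigr)^{q-1}
\leq\Bigl(\sum_{k\in I_j}c_k\Bigr)^{q-2}\sum_{k\in I_j}c_k^q\mu_k^{2q-2}
\leq\bigl((1+L)V\bigr)^{q-2}A_j.
\]
Apply the Burkholder--Rosenthal inequality \citep[Theorem~2.11]{HH80} to the martingale differences $d_k\mathbf 1\{k\in I_j\}$. It gives
\[
\E\max_{n\in I_j}\Bigl|\sum_{k=t_j}^nd_k\Bigr|^r
\leq C_r\,\E\Bigl[B_j^{r/2}+\sum_{k\in I_j}|d_k|^r\Bigr]\leq C'\,\E A_j,
\]
with $C'$ depending only on $q$, $L$ and $V$. The right side is summable in $j$, so the maxima tend to $0$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:individual}]
For every $\delta>0$, Markov's inequality and \eqref{eq:S3p} give $\sum_n\mathbb P(\alpha_n\dnorm{\hat v_{n+1}}>\delta\mid\F_n)<\infty$. By the conditional Borel--Cantelli lemma,
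\begin{equation}
\label{eq:jumps}
\alpha_n\dnorm{\hat v_{n+1}}\to0\quad\text{almost surely}.
\end{equation}
Apply Lemma~\ref{lem:noise} to each coordinate of $\xi_{n+1}$, to $\ip{\xi_{n+1}}{X_n}$, and to $\dnorm{\hat v_{n+1}}-\E[\dnorm{\hat v_{n+1}}\mid\F_n]$. We work on the resulting event of probability $1$. The last application gives $\eps_m'\downarrow0$ such that
\begin{equation}
\label{eq:length}
\sum_{k=m}^n\gamma_k\dnorm{\hat v_{k+1}}\leq\eps_m'\theta_m+(V+\eps_m')\sum_{k=m}^n\gamma_k\quad\text{for all $n\geq m$}.
\end{equation}

\emph{Part \textup{(a)}.}
By \eqref{eq:jumps} and \eqref{eq:length}, the sequence $\gamma_n\alpha_n\dnorm{\hat v_{n+1}}^2$ is negligible. So is $\theta_{n+1}-\theta_n$, by Lemma~\ref{lem:epoch}. By \eqref{eq:H1} and the other applications of Lemma~\ref{lem:noise}, the sequence $\gamma_n\ip{b_n+\xi_{n+1}}{X_n-p}$ is negligible too. Since $\X$ is bounded, the same $\eps_m$ serves for all $p\in\X$. Summing \eqref{eq:energy} from $m$ to $n$ and using $D_{n+1}(p)\geq0$ now gives \eqref{eq:regret}.

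\emph{Part \textup{(b)}.}
By \eqref{eq:move}, \eqref{eq:jumps} and (S2), we have $X_{n+1}-X_n\to0$. We may therefore discard the first stage of each window, and assume that $s_j:=\sum_{k=m_j}^{n_j-1}\alpha_k\to0$. By \eqref{eq:unit}, $n_j<m_j^+$ for large $j$. Hence $\theta_{n_j}/\theta_{m_j}\to1$ and $\sum_{k=m_j}^{n_j-1}\gamma_k\leq s_j\theta_{n_j}=o(\theta_{m_j})$. Then \eqref{eq:length} gives
\[
\sum_{k=m_j}^{n_j-1}\alpha_k\dnorm{\hat v_{k+1}}
\leq\frac1{\theta_{m_j}}\sum_{k=m_j}^{n_j-1}\gamma_k\dnorm{\hat v_{k+1}}\to0.
\]
By \eqref{eq:move}, the player is frozen on these windows.
\end{proof}

%======================================================================
\end{document}
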